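# Controlled and Natural Micro Direct Effects in Summary Causal Graphs: A Proof by Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits two theorems of Ferreira and Assaad, which identify the average controlled and the average natural micro direct effect from a summary causal graph with cycles and hidden confounding. The original proofs combine the do-calculus with an analysis of paths in four mutilated graphs. We derive both theorems from one observation: when a time series lies on no cycle other than a self-loop, its possible parents can be computed without using its current structural equation. Each theorem then takes a few lines of elementary probability. The argument also shows that one of the five hypotheses for the natural direct effect can be deleted. Finally, we give a self-contained proof of the accompanying necessity result for adjustment.

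## 1 Introduction

Many applied questions concern the part of an effect that no other variable transmits. An epidemiologist may ask, for example, how much a hot day harms respiratory health apart from its influence on air pollution. Outside linear models, such questions are expressed through the controlled and the natural direct effect (Robins and Greenland, 1992; Pearl, 2001).

With temporal data, experts often know which time series influence which, but not at what lags. A summary causal graph (SCG) records this knowledge with one vertex per series. It may contain cycles, and it represents many full-time graphs at once. A formula for a *micro* effect, that is, an effect of one time point on another, has to be valid in all of them.

Ferreira and Assaad (2024b), hereafter FA, obtained such formulas for the controlled effect (their Theorem 9) and the natural effect (their Theorem 12). Their proof verifies four d-separation statements, two of them by case analyses on paths. It then appeals to two rules of the do-calculus and to a graphical criterion for independence between counterfactuals.

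We make three contributions. First, we prove both theorems directly from the structural equations, with no d-separation, do-calculus or back-door criterion. The only graphical step is to check that one explicit set contains the parents of its members. Second, the proof never uses Condition 3 of FA's Theorem 12, which requires the treatment and the response to have disjoint sets of possible parents, so we obtain a stronger theorem. Third, we prove FA's necessity result by an explicit example, where the original argument invokes an earlier completeness theorem.

Section 2 discusses earlier work and Section 3 sets up the model and the single lemma. Sections 4 and 5 treat the controlled and the natural effect. Section 6 gives an example and Section 7 concludes. The proofs are in Appendix A.

## 2 Related works

For micro total effects in time series, Eichler and Didelez (2007) gave graphical criteria in the absence of instantaneous relations. Assaad et al. (2024) gave adjustment criteria for SCGs with instantaneous relations, and Assaad (2024) gave a front-door criterion for SCGs with hidden confounding. For micro direct effects, Ferreira and Assaad (2024a) settled the linear case without hidden confounding, and FA treated the non-parametric case. The conditions and formulas below are FA's, apart from the deleted hypothesis. We know of no earlier proof of their theorems other than the original one.

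For fully specified graphs, the closest work is Pearl (2001, Section 3.4). He writes the natural effect as an average of controlled effects under a counterfactual independence. For models with independent errors, he then obtains a formula of the same shape as (5) below by means of the back-door criterion. Like FA, we keep this two-step outline.

The probabilistic ideas we use are also classical. The independence of a noise from the variables computed without it underlies the causal Markov condition (Pearl, 2009, Theorem 1.4.1). Adjustment for the parents of the treatment appears in Pearl (2009, Theorem 3.2.2) and, with hidden variables, in Tian and Pearl (2002). Richardson and Robins (2013) derive adjustment formulas from counterfactuals defined by recursive substitution. None of these results is assumed here. What we add is the observation that FA's cycle condition supplies a closed subsystem of equations, the same for every compatible graph, in which these ideas apply directly.

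## 3 Preliminaries

We work in the setting of FA. Letters $V,X,Y$ denote time series, $V_s$ is the variable of series $V$ at time $s$, and $U$ is a temporal variable whose series and time are left unnamed. There are finitely many series, and times range over $t_0,\dots,t_{max}$.

**Definition 1 (Model and full-time graph).** A discrete-time dynamic structural causal model has one equation
$$U=f_U(\mathrm{Pa}(U),L_U)$$
for each temporal variable $U$. The *noise* $L_U$ is the tuple of exogenous variables entering that equation. The parents of $V_s$ have times in $[s-\gamma_{max},s]$, and the parent relation is acyclic. The full-time graph $\mathcal G$ has an arrow into $U$ from each of its parents. It also has bidirected edges for hidden confounding, whose absence means that
$$L_U\ \text{ is independent of the tuple }\ \big(L_{U'}:\ U'\neq U,\ \text{no edge } U\leftrightarrow U'\big).\tag{1}$$

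Statement (1) is part of the usual meaning of a mixed causal graph. It holds, for instance, when the exogenous variables are mutually independent and $U\leftrightarrow U'$ is drawn whenever $U$ and $U'$ share one. FA's proof needs this joint reading as well (see Appendix A.5).

Following FA, we assume that the observed distribution is positive, and we do not assume stationarity. All expectations are assumed to exist. Formulas are written for discrete variables, and Appendix A.5 covers general ones.

**Definition 2 (Summary causal graph).** The SCG $\mathcal G^s$ has the series as vertices. It contains $V\to W$ if $\mathcal G$ contains some $V_s\to W_r$, and $V\leftrightarrow W$ if $\mathcal G$ contains some $V_s\leftrightarrow W_r$. The case $V=W$ is allowed. A model is *compatible* with $\mathcal G^s$ if $\mathcal G^s$ is its SCG.

We write $\mathrm{An}(Y)$ for the ancestors of $Y$ in $\mathcal G^s$, including $Y$, and $\mathrm{Scc}(Y)$ for its strongly connected component. Thus $\mathrm{Scc}(Y)\subseteq\{Y\}$ says that no other series is both an ancestor and a descendant of $Y$. An effect is *identifiable* if one functional of the observed distribution equals it in every compatible model.

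**Definition 3 (Possible parents).**
$$PP(Y_t)=\{V_s:\ V\to Y\text{ in }\mathcal G^s,\ t-\gamma_{max}\le s\le t\}\setminus\{Y_t\}.$$

Fix a response $Y_t$ and a treatment $X_{t-\gamma}\in PP(Y_t)$, where $X=Y$ is allowed. Put
$$\mathbb Z=PP(Y_t)\setminus\{X_{t-\gamma}\},\qquad \mathbb A=PP(X_{t-\gamma}),\qquad \eta=L_{Y_t},\qquad \xi=L_{X_{t-\gamma}}.$$
Every parent is a possible parent. Letting functions ignore their superfluous arguments, we can therefore write, in any compatible model,
$$Y_t=f(X_{t-\gamma},\mathbb Z,\eta),\qquad X_{t-\gamma}=g(\mathbb A,\xi).\tag{2}$$

The intervention $do(X_{t-\gamma}=x)$ replaces the second equation by $X_{t-\gamma}=x$. Let $\mathbb Z_x$ be the resulting value of $\mathbb Z$. On the event $X_{t-\gamma}=x$ we have $\mathbb Z_x=\mathbb Z$, because the observed values then solve the modified equations, whose solution is unique by acyclicity.

**Definition 4 (Average micro direct effects; Pearl, 2001).** For a change of the treatment from $x$ to $x'$,
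$$\begin{aligned}
CDE(\mathbf z)&=E\big(Y_t\mid do(X_{t-\gamma}=x',\mathbb Z=\mathbf z)\big)-E\big(Y_t\mid do(X_{t-\gamma}=x,\mathbb Z=\mathbf z)\big),\\
NDE&=E\big(Y_t\mid do(X_{t-\gamma}=x',\mathbb Z=\mathbb Z_x)\big)-E\big(Y_t\mid do(X_{t-\gamma}=x)\big).
\end{aligned}$$

These interventions leave the equation of $Y_t$ intact. With $\delta(\mathbf z,\eta)=f(x',\mathbf z,\eta)-f(x,\mathbf z,\eta)$, the definitions therefore read
$$CDE(\mathbf z)=E\,\delta(\mathbf z,\eta),\qquad NDE=E\,\delta(\mathbb Z_x,\eta).\tag{3}$$
FA define the effects by intervening on the actual parents only. This gives the same quantities (3), since $f$ ignores the other coordinates.

The following lemma is our only tool. For any temporal variable $Y_t$, define its *history*
$$H(Y_t)=\{V_s:\ V\in \mathrm{An}(Y),\ s\le t\}\setminus\{Y_t\}.$$

**Lemma 5.** *If $\mathrm{Scc}(Y)\subseteq\{Y\}$, then $PP(Y_t)$ is a function of the noises of $H(Y_t)$. After an intervention that sets some $U\in H(Y_t)$ to a constant, it is a function of the noises of $H(Y_t)\setminus\{U\}$.*

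## 4 Identifying Controlled Micro Direct Effects in SCGs

Observing the possible parents of $Y_t$ and setting them feed the same values into $f$. The two can differ only if the observation carries information about $\eta$. By Lemma 5, the hypotheses below rule this out.

**Theorem 6 (FA, Theorem 9).** *Suppose that*

1. *$\mathrm{Scc}(Y)\subseteq\{Y\}$, and*
2. *there is no edge $V\leftrightarrow Y$ with $V\in\mathrm{An}(Y)$.*

*Then the controlled micro direct effect is identifiable, and*
$$CDE(\mathbf z)=E(Y_t\mid X_{t-\gamma}=x',\mathbb Z=\mathbf z)-E(Y_t\mid X_{t-\gamma}=x,\mathbb Z=\mathbf z).\tag{4}$$

Without hidden confounding, Condition 2 holds automatically and Condition 1 is necessary for identification by adjustment. Identification by adjustment means that there is one set $\mathbb W$ of observed variables outside $PP(Y_t)\cup\{Y_t\}$ such that
$$\Pr\big(y\mid do(x,\mathbf z)\big)=\sum_{\mathbf w}\Pr(y\mid x,\mathbf z,\mathbf w)\Pr(\mathbf w)$$
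for all values, in every compatible model.

**Proposition 7 (FA, Proposition 10).** *Suppose that there is no hidden confounding and that $\mathrm{Scc}(Y)\not\subseteq\{Y\}$. Then, for $x\ne x'$, the controlled micro direct effect is not identifiable by adjustment.*

Neither theorem depends on this proposition.

## 5 Identifying Natural Micro Direct Effects in SCGs

In view of (3), the natural effect also requires the law of $\mathbb Z_x$. We obtain it by applying Lemma 5 a second time, to the treatment.

**Theorem 8.** *Suppose that Conditions 1 and 2 of Theorem 6 hold, and that*

3. *$\mathrm{Scc}(X)\subseteq\{X\}$, and*
4. *there is no edge $V\leftrightarrow X$ with $V\in\mathrm{An}(Y)$.*

*Then the natural micro direct effect is identifiable, and*
$$NDE=\sum_{\mathbf z}CDE(\mathbf z)\sum_{\mathbf a}\Pr(\mathbb Z=\mathbf z\mid X_{t-\gamma}=x,\mathbb A=\mathbf a)\Pr(\mathbb A=\mathbf a),\tag{5}$$
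*where $CDE(\mathbf z)$ is given by (4).*

Theorem 12 of FA is this statement under the additional hypothesis $PP(X_{t-\gamma})\cap PP(Y_t)=\emptyset$. When $\mathbb A$ and $\mathbb Z$ overlap, (5) keeps its literal meaning: the conditional probability is zero unless $\mathbf a$ and $\mathbf z$ agree on the shared variables.

The deleted hypothesis matters for autocorrelated treatments. If $X$ has a self-loop and $\gamma<\gamma_{max}$, then $X_{t-\gamma-1}$ is a possible parent of both the treatment and the response. In the SCG of FA's Figure 5(b), for instance, their theorem covers only $\gamma=\gamma_{max}$, whereas Theorem 8 shows that the effect is identifiable at every lag.

## 6 Real world example

Let $X$ be daily temperature, $W$ the ozone level and $Y$ respiratory admissions. Suppose that the SCG consists of $X\to W\to Y$, $X\to Y$ and a self-loop on each series, with $\gamma_{max}=1$. We may add $W\leftrightarrow W$ for persistent unmeasured sources of ozone.

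Consider the same-day effect of $X_t$ on $Y_t$. Yesterday's temperature is a possible parent of both variables, so FA's disjointness hypothesis fails. Conditions 1–4 hold, however. With $\mathbb M=(W_t,W_{t-1},Y_{t-1})$ and $\mu(u,a,\mathbf m)=E(Y_t\mid X_t=u,X_{t-1}=a,\mathbb M=\mathbf m)$, Theorem 8 gives
$$NDE=\sum_{a,\mathbf m}\big[\mu(x',a,\mathbf m)-\mu(x,a,\mathbf m)\big]\Pr(\mathbb M=\mathbf m\mid X_t=x,X_{t-1}=a)\Pr(X_{t-1}=a).$$

## 7 Conclusion

Both identification theorems follow from tracking which noises enter which variables. The cycle conditions ensure that the possible parents of a variable are computed without its own equation. The confounding conditions make the noise of that equation independent of the noises that are used. Overlap between the two sets of possible parents plays no role.

We do not claim that these conditions are necessary in general. A complete criterion for either effect is left for future work.

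## A Proofs

In A.1–A.3 we fix an arbitrary compatible model. The right-hand sides of (4) and (5) depend only on $\mathcal G^s$, $\gamma_{max}$ and the observed distribution, so proving these formulas proves identifiability.

### A.1 Proof of Lemma 5

Let $V_s\in H(Y_t)$. A parent of $V_s$ belongs to a series in $\mathrm{An}(Y)$ and has time at most $t$. It cannot be $Y_t$: that would force $s=t$, hence $V\ne Y$, and the arrow $Y\to V$ would put $V$ in $\mathrm{Scc}(Y)$. So $H(Y_t)$ contains the parents of its members.

Solving the equations of $H(Y_t)$ in a topological order now expresses each member as a function of the noises of $H(Y_t)$. If the equation of $U$ is replaced by a constant, $L_U$ is not used. The lemma follows because $PP(Y_t)\subseteq H(Y_t)$. ∎

### A.2 Proof of Theorem 6

By Condition 2 and (1), $\eta$ is independent of the noises of $H(Y_t)$. By Lemma 5, it is therefore independent of $(X_{t-\gamma},\mathbb Z)$. Hence, for $u\in\{x,x'\}$,
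$$E(Y_t\mid X_{t-\gamma}=u,\mathbb Z=\mathbf z)=E\big(f(u,\mathbf z,\eta)\mid X_{t-\gamma}=u,\mathbb Z=\mathbf z\big)=E f(u,\mathbf z,\eta).$$
Subtracting the two cases and using (3) gives (4). ∎

### A.3 Proof of Theorem 8

By Lemma 5, $\mathbb Z_x$ is a function of the noises of $H(Y_t)\setminus\{X_{t-\gamma}\}$. As in A.2, these are independent of $\eta$, so (3) gives
$$NDE=E\,\delta(\mathbb Z_x,\eta)=\sum_{\mathbf z}CDE(\mathbf z)\Pr(\mathbb Z_x=\mathbf z).\tag{6}$$

By Condition 3 and Lemma 5, $\mathbb A$ is a function of the noises of $H(X_{t-\gamma})$. Since $\mathrm{An}(X)\subseteq\mathrm{An}(Y)$, the pair $(\mathbb A,\mathbb Z_x)$ uses only noises of variables that differ from $X_{t-\gamma}$ and belong to series in $\mathrm{An}(Y)$. By Condition 4 and (1), this pair is independent of $\xi$. Using first (2) and the equality $\mathbb Z=\mathbb Z_x$ on $\{X_{t-\gamma}=x\}$, and then this independence, we get
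$$\begin{aligned}
\Pr(\mathbb Z=\mathbf z\mid X_{t-\gamma}=x,\mathbb A=\mathbf a)
&=\Pr\big(\mathbb Z_x=\mathbf z\mid g(\mathbf a,\xi)=x,\ \mathbb A=\mathbf a\big)\\
&=\Pr(\mathbb Z_x=\mathbf z\mid \mathbb A=\mathbf a).
\end{aligned}$$
Averaging over $\mathbf a$ and substituting in (6) gives (5). ∎

### A.4 Proof of Proposition 7

Fix a candidate set $\mathbb W$. We construct a compatible model in which adjusting for $\mathbb W$ gives the wrong value of the effect.

*A path.* Take a simple cycle $Y\to V^1\to\dots\to V^k\to Y$ in $\mathcal G^s$ with $k\ge1$. Let $C=V^j_t$ be the first of $V^1_t,\dots,V^k_t$ that lies in $PP(Y_t)\cup\mathbb W$. It exists because $V^k_t\in PP(Y_t)$. Let $\pi$ be the path $Y_t\to V^1_t\to\dots\to C$, preceded by $X_{t-\gamma}\to Y_t$ if $C\neq X_{t-\gamma}$. Its vertices are distinct.

*A compatible graph containing it.* Since $\mathcal G^s$ has this cycle and summarizes an acyclic graph, there are at least two time points. Order the series so that the instantaneous arrows of $\pi$ point forward. Place the forward arrows of $\mathcal G^s$ within time $t$ and the backward arrows within another time. Place any self-loops at lag one (their presence implies $\gamma_{max}\ge1$), and add $\pi$. The resulting graph is acyclic and has summary $\mathcal G^s$.

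*A model.* All variables take values $\pm1$, and we label $x=-1$, $x'=1$. Each vertex of $\pi$ after the first equals its predecessor times an independent sign of mean $1/2$. All other variables are independent fair signs. The distribution is positive, and $C$ equals $Y_t$ times an independent sign of mean $\rho=2^{-j}$. Among the conditioning variables $PP(Y_t)\cup\mathbb W$, only $X_{t-\gamma}$ and $C$ lie on $\pi$, so the others can be dropped from the conditioning.

- If $C=X_{t-\gamma}$, the true effect is $0$ and adjustment gives $2\rho$.
- If $C\neq X_{t-\gamma}$, the true effect is $1$. Bayes' rule gives
$$E(Y_t\mid X_{t-\gamma}=u,C=c)=\frac{u/2+\rho c}{1+\rho uc/2}.$$
For either value of $c$, the difference between $u=1$ and $u=-1$ is $(1-\rho^2)/(1-\rho^2/4)$. Adjustment returns this number, which is less than $1$.

In this model the equations ignore the arrows outside $\pi$. To make every arrow active, let each variable that has parents copy a uniformly chosen one with probability $\varepsilon$. The true and the adjusted effect are continuous in $\varepsilon$, so they still differ for small $\varepsilon>0$. ∎

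### A.5 Two remarks on the setting

*Joint independence.* FA describe bidirected edges one pair at a time, but their theorem requires the joint reading (1). To see this, let $X_t=L_1$ and $W_t=L_2$ be independent fair signs. Let $Y_t=X_t+W_t+\eta$, where $\eta=L_1L_2+\epsilon$ and $\epsilon$ is an independent standard Gaussian. The noises $L_1,L_2,\eta$ are pairwise independent. Yet the controlled effect of changing $X_t$ from $-1$ to $1$ at $W_t=w$ is $2$, while the right-hand side of (4) is $2+2w$.

*General variables.* The independence statements in A.2 and A.3 do not use discreteness. On standard Borel spaces, Fubini's theorem shows that $Ef(u,\mathbf z,\eta)$ is a version of the regression in (4), and gives (6) with an integral in place of the sum.

Let $N$ collect the noises used by $(\mathbb A,\mathbb Z_x)$ in A.3, and write $\mathbb Z_x=h(x,N)$, so that $\mathbb Z=h(X_{t-\gamma},N)$. Since $\xi$ is independent of $N$, and $\mathbb A$ is a function of $N$, the variable $X_{t-\gamma}=g(\mathbb A,\xi)$ is independent of $N$ given $\mathbb A$. Hence the law of $h(x,N)$ given $\mathbb A=\mathbf a$ is a version of the law of $\mathbb Z$ given $X_{t-\gamma}=x$ and $\mathbb A=\mathbf a$.

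With these versions, (4) and the integral form of (5) hold at all values. If the observed law has a positive density with respect to a product measure, they hold almost everywhere for any choice of versions.
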